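# CVaR-constrained regression with arbitrary covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear regression with a bound on the Conditional Value-at-Risk (CVaR) of the residuals is studied for an arbitrary design with an intercept, whose rank $p$ may grow with the sample size $n$. The errors are iid and independent of the design, but need not be symmetric. For a convex loss with finite expectations, and under a scalar identification condition, the fitted values are strongly consistent in mean absolute error whenever $p/n\to0$. Suppose further that the loss is absolute or squared error, and that the errors have finite variance and a locally regular distribution. Then the expected Huber loss of the estimation error is $O(p/n)$, and the expected CVaR of new prediction errors at the same design points exceeds the imposed bound by at most $O(p/n)$. The constants do not depend on the design. Under finite Fisher information, no equivariant estimator improves this order of estimation error on any design. For every integrable error law, we also determine the largest downward bias in empirical CVaR that a design of rank $p\ge2$ can produce, up to a factor depending only on the CVaR level.

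*JEL classification:* C13; C51; C53; C61

*Keywords:* Conditional value-at-risk; Constrained regression; Increasing dimension; Leverage; Regression rank scores

## 1. Introduction

A forecaster who limits the tail risk of past prediction errors hopes that the limit will also hold for future ones. This hope is least secure when the model has many coefficients and the covariates are heavy-tailed, as happens when powers of asset returns serve as regressors. A few observations then have high leverage, and the fit may meet the limit by adapting to them. It is therefore useful to have guarantees that depend on the covariates only through their number.

Regression with a CVaR constraint was introduced by Trindade et al. (2007). Their Theorem 4 shows that, for a fixed number of iid covariates, the estimator converges to the solution of the population problem when that solution is unique. It gives no rate. Their Theorem 2, like the earlier work of Nagaraja (1982), gives the limit behavior of empirical CVaR without covariates. Chun et al. (2012) develop asymptotics for estimating CVaR in regressions of fixed dimension, and Bartl and Eckstein (2024) obtain optimal finite-sample bounds without covariates. Oliveira and Thompson (2023) and Mulumudi et al. (2026) give finite-sample results for stochastic constraints and for CVaR minimization. Their moment conditions, when applied to regression, involve the covariates. He et al. (2023) treat a two-step CVaR regression estimator in growing dimension, under tail conditions on the covariates.

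Unconstrained robust regression in growing dimension has been studied since Huber (1973). Portnoy (1984), Mammen (1989) and Lei et al. (2018) all restrict the design. For Huber's loss and symmetric errors, d'Orsi et al. (2021) obtain mean squared error $O(p/n)$ without error moments, provided the column space contains no nearly sparse vector. Madrid Padilla and Chatterjee (2022) bound the error of quantile estimators in the Huber-type metric that we also use. Their general bound involves a local Rademacher width, and is uninformative once the column space contains a coordinate vector.

Here we analyze the constrained estimator with no condition on the design other than an intercept. We keep the assumption of iid errors independent of the design. Section 2 determines how far a design can bias empirical CVaR downward. Section 3 contains the main results. Consistency holds for $p=o(n)$ under integrability and identification conditions. Under moment and local regularity conditions, estimation error and expected excess tail risk are at most of order $p/n$, with no logarithmic factor. Section 4 gives a matching lower bound on estimation error for equivariant estimators, and returns to random covariates. Proofs are in the appendices.

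## 2. Risk measures: CVaR of fitted residuals

Let $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ be iid and integrable with cdf $F$, and write $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)'$. Fix $\alpha\in(0,1)$, and put $q:=F^{-1}(\alpha)$, $q^+:=\sup\{t:F(t)\le\alpha\}$ and

$$h(z,t):=t+\frac{[z-t]^+}{1-\alpha}.$$

The number $\theta^*:=\mathrm{CVaR}_\alpha(\varepsilon)=(1-\alpha)^{-1}\int_\alpha^1F^{-1}(u)\,du$ is the minimum of

$$\mu(t):=\mathbb Eh(\varepsilon,t)=\theta^*+\frac1{1-\alpha}\int_q^t(F(s)-\alpha)\,ds,\tag{1}$$

and the minimizers form the interval $[q,q^+]$ (Rockafellar and Uryasev, 2002). The empirical CVaR of $e\in\mathbb R^n$ is $\Theta_n(e):=\min_tn^{-1}\sum_ih(e_i,t)$.

Let $v\in\mathbb R^n$ have average $\bar v$, and let $T$ be integrable and independent of $\varepsilon$. The identity $h(z-s,t)+s=h(z,s+t)$ gives

$$\Theta_n(\boldsymbol\varepsilon-v)+\bar v=\min_t\frac1n\sum_ih(\varepsilon_i,v_i+t),\tag{2}$$

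$$\mathrm{CVaR}_\alpha(\varepsilon-T)+\mathbb ET=\min_t\mathbb E\mu(T+t)\ge\theta^*.\tag{3}$$

A *design* is any real matrix $X$ with rows $x_1',\dots,x_n'$ whose first column is $\mathbf 1=(1,\dots,1)'$. We denote its column space by $V$ and its rank by $p$. Designs are nonrandom; those independent of the errors are covered by conditioning. Define

$$\hat\theta_X:=\min_{v\in V}\frac1n\sum_ih(\varepsilon_i,v_i),\qquad\hat\theta_n:=\Theta_n(\boldsymbol\varepsilon),\qquad\bar\theta_n:=\frac1n\sum_ih(\varepsilon_i,q).$$

Then $\hat\theta_X\le\hat\theta_n\le\bar\theta_n$ and $\mathbb E\bar\theta_n=\theta^*$. By (2), $\hat\theta_X$ is the smallest empirical CVaR that can be reached by fitting $X$ to the errors without changing their average.

To describe its bias, let $\Lambda(u):=\int_\alpha^u(F^{-1}(s)-q)\,ds\ge0$ for $u\in[0,1]$, and put

$$\Omega(s):=\sup_{u\ne\alpha}\Lambda(u)\min\Big\{1,\frac s{(u-\alpha)^2}\Big\},\qquad L:=\sup_{u\ne\alpha}\frac{2\Lambda(u)}{(u-\alpha)^2}\in[0,\infty].$$

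**Theorem 1** (Bias of CVaR after fitting). *Suppose that $\mathbb E|\varepsilon|<\infty$.*

*(i) For every design of rank $p$,*

$$\theta^*-\mathbb E\hat\theta_X=\mathbb E|\hat\theta_X-\bar\theta_n|\le\min\Big\{\frac{3\,\Omega(p/n)}{2(1-\alpha)},\ \frac{\alpha Lp}n\Big\}.$$

*(ii) If $2\le p\le n$, some one-way layout with $p$ cells has $\theta^*-\mathbb E\hat\theta_X\ge c_\alpha\Omega(p/n)$, where $c_\alpha>0$ depends only on $\alpha$.*

**Remark 2.** Since $\Lambda$ is bounded, $L$ is finite whenever $F^{-1}(u)-q=O(|u-\alpha|)$ near $\alpha$. As $s\to0$, $\Omega(s)$ is $o(\sqrt s)$ if $q^+=q$, and is of order $\sqrt s$ if $q^+>q$. With $p=1$ and $q^+=q$, part (i) thus recovers the expansion $\hat\theta_n=\bar\theta_n+o_p(n^{-1/2})$ of Trindade et al. (2007). For $p\ge2$, the corresponding expansion of $\hat\theta_X$ holds in mean, uniformly over designs, if and only if $\sqrt n\,\Omega(p/n)\to0$.

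## 3. Linear regression with CVaR constraints and arbitrary design

Let $Y_i=x_i'\beta^*+\varepsilon_i$ for $i=1,\dots,n$. Let $\rho:\mathbb R\to\mathbb R_+$ be convex and vanish only at zero, with right derivative $\psi$. Given $\eta\in\mathbb R$, the estimator $\hat\beta$ is any measurable solution of

$$\min_\beta\sum_i\rho(Y_i-x_i'\beta)\quad\text{s.t.}\quad\Theta_n(Y-X\beta)\le\eta.\tag{4}$$

A solution exists, because a large intercept is feasible and $\rho$ grows at least linearly.

The target of estimation is found from a scalar problem. Put $R(c):=\mathbb E\rho(\varepsilon-c)$, let $c^\circ$ minimize $R$ over $[\theta^*-\eta,\infty)$, and set

$$\beta^\circ:=\beta^*+(c^\circ,0,\dots,0)',\qquad\delta_i:=x_i'(\hat\beta-\beta^\circ).$$

The in-sample tail risk is $\Theta^{\rm in}:=\Theta_n(Y-X\hat\beta)\le\eta$. Its out-of-sample counterpart $\Theta^{\rm out}$ is the CVaR, given the data, of the prediction error $x_I'\beta^*+\varepsilon-x_I'\hat\beta$. Here $\varepsilon$ is a new error and $I$ is an independent uniform index in $\{1,\dots,n\}$.

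**Theorem 3** (Consistency). *Suppose that $R$ is finite everywhere, and that*

*(A) $c^\circ$ is unique, and either $q^+=q$ or $R$ is not affine on any neighborhood of $c^\circ$.*

*Then for every sequence of designs with $p/n\to0$, with probability one,*

$$\frac1n\sum_i|\delta_i|\to0\qquad\text{and}\qquad\Theta^{\rm out}\to\theta^*-c^\circ\le\eta.$$

**Remark 4.** If zero minimizes $R$, as in Trindade et al. (2007), then $c^\circ=[\theta^*-\eta]^+$. A binding constraint therefore moves only the intercept of the target.

Condition (A) is the design-free form of their uniqueness hypothesis. A particular covariate law may give uniqueness without (A), but (A) is needed for uniqueness under all laws. Indeed, suppose that $R$ is affine near $c^\circ$ and $q^+>q$. By (3), a small change in the slope of a symmetric $\pm1$ covariate then alters neither the expected loss nor the CVaR.

For rates we use the following conditions, where $\asymp$ means that the ratio stays between two positive constants.

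(B1) $\mathbb E\varepsilon^2<\infty$. Moreover, either $\rho(t)=t^2$, or $|\psi(t)|=O(|t|^\gamma)$ as $|t|\to\infty$ and $\mathbb E|\varepsilon|^m<\infty$, for some $\gamma\in[0,1]$ and $m>1+2\gamma$.

(B2) The derivative $\lambda:=R'(c^\circ)$ exists, and as $t\to0$,

$$D(t):=R(c^\circ+t)-R(c^\circ)-\lambda t\asymp t^2,\qquad|F(q+t)-\alpha|\asymp|t|.$$

Estimation error is measured by Huber's function: $\chi(t):=t^2$ for $|t|\le1$, and $\chi(t):=2|t|-1$ otherwise.

**Theorem 5** (Design-free rates). *Under (B1) and (B2) there is a constant $C$, depending only on $\rho,F,\alpha,\eta$, such that the following hold for every $n$ and every design of rank $p$.*

*(i) The estimation error satisfies*

$$\mathbb E\,\frac1n\sum_i\chi(\delta_i)\le C\frac pn,\qquad\mathbb E\,\frac1n\sum_i|\delta_i|\le C\sqrt{\frac pn}.$$

*(ii) The tail risk satisfies*

$$\Theta^{\rm out}-\Theta^{\rm in}=\theta^*-\bar\theta_n+\Delta_n,\qquad\mathbb E|\Delta_n|\le C\frac pn.$$

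*In particular, $\mathbb E\Theta^{\rm out}\le\eta+Cp/n$. Along any designs with $p=o(\sqrt n)$, the quantity $\sqrt n(\Theta^{\rm out}-\Theta^{\rm in})$ converges in law to $N\big(0,(1-\alpha)^{-2}\mathrm{Var}([\varepsilon-q]^+)\big)$.*

**Remark 6.** For squared error and for every Lipschitz loss, (B1) asks only for a finite variance. For squared error, (B2) holds if $F$ has a density bounded above and away from zero near $q$. For absolute error it suffices to have this near both $q$ and $c^\circ$. The constraint may be slack, binding, or on the boundary between these cases. Constraints on over-predictions are handled by replacing $Y$ with $-Y$ and $\rho(t)$ with $\rho(-t)$.

## 4. Optimality and random covariates

Call an estimator *equivariant* if adding $v\in V$ to $Y$ adds $v$ to its fitted values. The solution of (4) whose residual vector has least Euclidean norm is equivariant.

**Proposition 7** (Lower bound on every design). *Suppose that $F$ has an absolutely continuous density $f$ with $\mathcal I:=\int(f')^2/f<\infty$. For every design of rank $p$ and every equivariant estimator $\hat\beta$,*

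$$\mathbb E\,\frac1n\sum_i\min\{\delta_i^2,1\}\ge\frac p{(\mathcal I+2)n}.$$

For such errors and estimators, the first bound in Theorem 5(i) therefore has the exact order on each design. By bounded convergence, $p/n\to0$ is then also necessary in Theorem 3.

To pass from fitted values to coefficients we use a small-ball condition, as in Koltchinskii and Mendelson (2015).

**Corollary 8** (Random covariates). *Let the rows of $X$ be iid copies of $x\in\mathbb R^p$, independent of the errors, where the law of $x$ may depend on $n$. Suppose that $p/n\to0$, and that $\mathrm{Prob}(|x'u|\ge a)\ge b$ for all unit vectors $u$ and fixed $a,b>0$.*

*(i) Under the conditions of Theorem 3, $\|\hat\beta-\beta^\circ\|\to0$ with probability one.*

*(ii) Under (B1) and (B2), $\|\hat\beta-\beta^\circ\|=O_p(\sqrt{p/n})$. If also the eigenvalues of $\mathbb E[xx']$ are bounded, then the CVaR of the prediction error at a new $x$, given the data, is at most $\eta+O_p(n^{-1/2}+p/n)$.*

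By compactness of the unit sphere, the small-ball condition holds for any fixed law of $x$ not concentrated on a proper subspace. Under (A), part (i) thus extends Theorem 4 of Trindade et al. (2007) from fixed $p$ to $p=o(n)$, with no moments required of the covariates.

## Appendix A. Proof of Theorem 1

We first treat uniform errors, using the integration by parts of Stein (1981). Related uses of the divergence of a fit appear in Meyer and Woodroofe (2000) and Li and Zhu (2008). We then pass to general $F$ through the regression rank scores of Gutenbrunner and Jurečková (1992).

Let $\varrho(z):=\max\{\alpha z,(\alpha-1)z\}$, so that $h(z,t)=z+\varrho(z-t)/(1-\alpha)$. Since $\mathbf 1\in V$,

$$n(1-\alpha)(\bar\theta_n-\hat\theta_X)=\sum_i\varrho(\varepsilon_i-q)-\min_{v\in V}\sum_i\varrho(\varepsilon_i-q-v_i).\tag{A.1}$$

Linear programming duality gives

$$\min_{v\in V}\sum_i\varrho(z_i-v_i)=\max\{w'z:\ w\in V^\perp\cap[\alpha-1,\alpha]^n\}.\tag{A.2}$$

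Write $\varepsilon_i=F^{-1}(U_i)$ with $U_i$ iid uniform on $(0,1)$. Put $Z_i:=U_i-\alpha$ and $\xi_i:=\varrho'(Z_i)$. Let $w$ be a measurable choice of maximizer in (A.2) at $z=Z$.

*Uniform errors.* We claim that

$$\mathbb E\sum_i(\xi_i-w_i)Z_i\le\alpha(1-\alpha)p.\tag{A.3}$$

For $s>0$ let $\varrho_s(z):=(\alpha-\tfrac12)z+\tfrac12\sqrt{z^2+s^2}$. Then $\varrho\le\varrho_s\le\varrho+s/2$ and $\varrho_s''>0$. The minimizer $v(z)$ of $\sum_i\varrho_s(z_i-v_i)$ over $V$ is unique, and is smooth by the implicit function theorem. Its Jacobian is $B(B'WB)^{-1}B'W$, where the columns of $B$ form a basis of $V$ and $W$ is a positive diagonal matrix. Hence $\partial_iv_i\ge0$ and $\sum_i\partial_iv_i=p$.

By (A.2) and convexity,

$$w'Z\ge\sum_i\varrho(Z_i-v_i(Z))-\frac{ns}2\ge\sum_i\xi_iZ_i-\sum_i\xi_iv_i(Z)-\frac{ns}2.$$

On $[-\alpha,1-\alpha]$ the function $\tau:=\alpha(1-\alpha)-\varrho$ lies between $0$ and $\alpha(1-\alpha)$, and it vanishes at both endpoints. Integration by parts in each coordinate gives

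$$\mathbb E\sum_i\xi_iv_i(Z)=\mathbb E\sum_i\tau(Z_i)\,\partial_iv_i(Z)\le\alpha(1-\alpha)p.$$

Letting $s\to0$ proves (A.3).

*General errors.* Maximizers in (A.2) satisfy $(w(z)-w(\tilde z))'(z-\tilde z)\ge0$, so $w_i$ is nondecreasing in $U_i$. Consequently

$$a(u):=1-\alpha+\frac1n\sum_i\mathbb E[w_i\mid U_i=u]$$

is nondecreasing with values in $[0,1]$. It equals $\mathrm{Prob}(T<u)$ for almost all $u$, for some random variable $T\in[0,1]$. By Fubini's theorem,

$$\frac1n\mathbb E\sum_i(\xi_i-w_i)(\varepsilon_i-q)=\int_0^1\big(1\{u>\alpha\}-a(u)\big)\big(F^{-1}(u)-q\big)\,du=\mathbb E\Lambda(T).$$

The law of $T$ does not depend on $F$. Taking $F$ uniform and using (A.3), we obtain

$$\mathbb E(T-\alpha)^2\le2\alpha(1-\alpha)p/n.$$

For general $F$ we have $\varrho(\varepsilon_i-q)=\xi_i(\varepsilon_i-q)$, and $w$ is still feasible in (A.2). Thus (A.1) gives

$$(1-\alpha)(\theta^*-\mathbb E\hat\theta_X)\le\mathbb E\Lambda(T).\tag{A.4}$$

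Part (i) follows from the bounds $\Lambda(u)\le L(u-\alpha)^2/2$ and $\Lambda(u)\le\Omega(p/n)\{1+(n/p)(u-\alpha)^2\}$.

*Lower bound.* Consider $k$ observations with an intercept only, and let $b(k):=\theta^*-\mathbb E\hat\theta_k$. The maximizer is

$$w_i=\min\{1,[\mathrm{rank}(U_i)-k\alpha]^+\}-(1-\alpha).$$

It is optimal for every vector ordered like $U$, so (A.4) is an equality. Note that $\Lambda$ is monotone on each side of $\alpha$.

For $k=1$, $T$ takes the values $0$ and $1$ with probabilities $1-\alpha$ and $\alpha$. For general $k$, given $U_i=u$, the rank of $U_i$ is $1+\mathrm{Bin}(k-1,u)$. By the central limit theorem, $a(\alpha\pm k^{-1/2})$ have limits in $(0,1)$. Hence there are $c>0$ and an integer $k_0$, depending only on $\alpha$, such that $b(k)\ge c\Lambda(u)$ in each of the following cases:

- $k=1$ and $u\in[0,1]$;
- $k\ge k_0$ and $|u-\alpha|\le k^{-1/2}$.

For $k\le n/p$, take $p-1$ cells of size $k$ and one cell holding the remaining observations. The minimization separates over cells, and each cell has nonnegative bias. The bias of this layout is therefore at least $(p-1)kb(k)/n\ge pkb(k)/(2n)$.

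Given $u\ne\alpha$, put $k_*:=\min\{n/p,(u-\alpha)^{-2}\}\ge1$. Choose $k=\lfloor k_*\rfloor$ if $k_*\ge k_0$, and $k=1$ otherwise. The bias is then at least

$$\frac c{4k_0}\,\Lambda(u)\,\frac{pk_*}n=\frac c{4k_0}\,\Lambda(u)\min\Big\{1,\frac{p/n}{(u-\alpha)^2}\Big\}.$$

Choosing $u$ to attain at least half of $\Omega(p/n)$ proves (ii). ∎

## Appendix B. Uniform bounds over a subspace

Here $V\subset\mathbb R^n$ is any subspace of dimension $p\ge1$. Put $H(v):=\sum_i\chi(v_i)$ and $B_r:=\{v\in V:H(v)\le r\}$. The function $\chi$ is even and convex, and $x\mapsto\chi(\sqrt x)$ is concave. Hence

$$\min\{t^2,1\}\le\chi(t)\le2|t|,\qquad\chi(st)\le\max\{s,s^2\}\chi(t)\quad(s\ge0).$$

The set $B_r$ is the unit ball of a norm on $V$. By comparing volumes, for $0<s\le1$ it contains an $s$-net in that norm with at most $(3/s)^p$ points. This count does not depend on the position of $V$.

The first lemma is the chaining argument of Dudley (1967), written with an offset term as in Liang et al. (2015).

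**Lemma B.1.** *Let $S$ be a continuous process on $V$ with $S(0)=0$ and*

$$\mathbb Ee^{s(S(v)-S(u))}\le e^{s^2\sigma^2H(v-u)/2}\qquad(s\in\mathbb R;\ u,v\in V).$$

*There is an absolute constant $C$ such that, for $\kappa>0$ and $y\ge0$,*

$$\mathrm{Prob}\Big(\sup_{v\in V}\{S(v)-\kappa H(v)\}>C\sigma^2(p+y)/\kappa\Big)\le2e^{-y}.$$

*Proof.* For $v\in B_r$ let $v^{(j)}$ be a nearest point of the $2^{-j}$-net, with $v^{(0)}=0$. Then $H(v^{(j)}-v^{(j-1)})\le9\cdot2^{-j}r$, and there are at most $(3\cdot2^j)^{2p}$ such pairs. By a union bound, with probability at least $1-e^{-y}$, all pairs at all levels $j\ge1$ satisfy

$$S(v^{(j)})-S(v^{(j-1)})\le3\sigma\big\{2^{1-j}r\,(2p\log(3\cdot2^j)+j+y)\big\}^{1/2}.$$

Summing over $j$ gives $\sup_{B_r}S\le C_0\sigma\sqrt{r(p+y)}$, with $C_0$ absolute.

Apply this for each $k\ge0$, with $y+k$ in place of $y$ and radius $r_k:=2^k\cdot4C_0^2\sigma^2(p+y)/\kappa^2$. Since $p+y+k\le2^k(p+y)$, with probability at least $1-2e^{-y}$ we have $\sup_{B_{r_k}}S\le\kappa r_k/2$ for all $k$. On this event $S\le\kappa r_0/2$ on $B_{r_0}$, and $S\le\kappa H$ elsewhere. ∎

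The next lemma says that a random set of rows carries no more than a constant times its share of $H$, once a few rows are removed. Its proof adapts the exhaustion argument of Nikishin (1970). Cohen et al. (2015) prove related results for leverage scores.

**Lemma B.2.** *Let $A$ contain each index independently with probability $\pi\in(0,1]$. There is a set $J\subset A$, determined by $A$, such that $\mathbb E|J|\le Cp\log(3/\pi)$ with $C$ absolute, and*

$$\sum_{i\in A\setminus J}\min\{v_i^2,1\}\le768\,\pi H(v)\qquad\text{for all }v\in V.$$

*Proof.* Put $Q(v):=\sum_{i\in A}\min\{v_i^2,1\}$ and $\Gamma:=\sup_V(Q-16\pi H)$. We first bound $\Gamma$.

For a point $u$ of the $\pi$-net of $B_r$ we have $\mathbb Ee^{Q(u)}\le e^{(e-1)\pi r}$, so $\mathrm{Prob}(Q(u)>3\pi r)\le e^{-\pi r}$. If $u$ is the net point nearest to $v\in B_r$, then

$$Q(v)\le2Q(u)+2H(v-u)\le2Q(u)+2\pi r.$$

Thus $\sup_{B_r}Q\le8\pi r$ except with probability $(3/\pi)^pe^{-\pi r}$. Use this with $r=2^kr_0$ for all $k\ge0$, where $\pi r_0=p\log(3/\pi)+y\ge1$. The exceptional probabilities sum to at most $2e^{-y}$, and outside these events $\Gamma\le8\pi r_0$. Hence $\mathbb E\Gamma\le8p\log(3/\pi)+16$.

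Now fix $A$. For a finite family $(v^j)$ in $V$ put

$$a_i:=\min\Big\{\sum_j(v_i^j)^2,\,2\Big\},\qquad\Psi:=\sum_{i\in A}a_i-768\,\pi\sum_jH(v^j).$$

The empty family has $\Psi=0$, and always $\Psi\le2n$. Choose a sequence of families with $\Psi\ge0$ along which $\Psi$ tends to its supremum and each $a_i$ has a limit $a_i^*$. Set $J:=\{i\in A:a_i^*>1\}$.

Appending a fixed $v\in V$ to these families changes $\Psi$ by an amount tending to

$$\sum_{i\in A}\min\{v_i^2,2-a_i^*\}-768\,\pi H(v).$$

This limit cannot be positive, which gives the stated inequality.

To bound $|J|$, take one of the families and form $u:=\sum_js_jv^j$ with independent random signs $s_j$. Write $\mathbb E_s$ for expectation over the signs. Since $\mathbb E_su_i^4\le3(\mathbb E_su_i^2)^2$, the Paley–Zygmund inequality shows that $u_i^2\ge\frac12\mathbb E_su_i^2$ with probability at least $1/12$. So $\mathbb E_s\min\{u_i^2,1\}\ge a_i/24$. Concavity and subadditivity of $\chi(\sqrt{\cdot})$ give $\mathbb E_sH(u)\le\sum_jH(v^j)$. Using $\Psi\ge0$,

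$$\frac1{24}\sum_{i\in A}a_i\le\mathbb E_sQ(u)\le\Gamma+16\pi\sum_jH(v^j)\le\Gamma+\frac1{48}\sum_{i\in A}a_i.$$

Therefore $|J|\le\sum_{i\in A}a_i^*\le48\Gamma$. ∎

Together, the two lemmas handle heavy-tailed increments.

**Lemma B.3.** *Let $(\phi_i,Z_i)$ be iid, where $Z_i\ge1$ and $\phi_i$ is a random function with $\phi_i(0)=0$ and*

$$|\phi_i(t)-\phi_i(s)|\le bZ_i^\gamma\min\{|t-s|,Z_i\}$$

*for constants $b>0$ and $\gamma\ge0$. If $\mathbb EZ_1^m<\infty$ for some $m>1+2\gamma$, then for every $\kappa>0$,*

$$\mathbb E\sup_{v\in V}\Big\{\sum_i\big(\phi_i(v_i)-\mathbb E\phi_i(v_i)\big)-\kappa H(v)\Big\}\le\frac{Cp}\kappa,$$

*where $C$ depends only on $b,\gamma,m$ and $\mathbb EZ_1^m$.*

*Proof.* We may take $b=1$. By symmetrization, the left side is at most

$$2\,\mathbb E\sup_{v\in V}\Big\{\sum_is_i\phi_i(v_i)-\frac\kappa2H(v)\Big\},$$

with independent random signs $s_i$. The randomized quantile transform and Markov's inequality supply iid uniform variables $U_i$, independent of the signs, with $Z_i\le(\mathbb EZ_1^m/U_i)^{1/m}$.

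For $k\ge0$ let $A_k:=\{i:U_i\le2^{-k}\}$, and say that $i$ has level $k$ if $i\in A_k\setminus A_{k+1}$. At level $k$,

$$Z_i\le z_k:=(2^{k+1}\mathbb EZ_1^m)^{1/m}.$$

The numbers $\omega_k:=2^{-k}z_k^{1+2\gamma}$ decrease geometrically, because $m>1+2\gamma$.

Let $J_0:=\emptyset$, and for $l\ge1$ let $J_l\subset A_l$ be given by Lemma B.2, so that $\mathbb E|J_l|\le Clp$. Applying that lemma to $v/z$ gives, for $z\ge1$,

$$\sum_{i\in A_l\setminus J_l}\min\{v_i^2,z^2\}\le768\cdot2^{-l}zH(v).\tag{B.1}$$

This also holds for $l=0$, since $\min\{t^2,1\}\le\chi(t)$.

Call an index *regular* if it belongs to no $J_l$. Use (B.1) at level $k$ with $l=k$ and $z=z_k$. Summing over levels,

$$\sum_{i\text{ regular}}(\phi_i(v_i)-\phi_i(u_i))^2\le768\Big(\sum_k\omega_k\Big)H(v-u).$$

Condition on everything except the signs. Lemma B.1 shows that the sum over regular indices, minus $\kappa H/4$, has expected supremum at most $Cp/\kappa$.

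The other indices fall into sets $I_{kl}$, $1\le l\le k$. Here $i\in I_{kl}$ if $i$ has level $k$ and $l$ is the least integer with $i\in J_l$. Given $A_l$, which determines $J_l$, each member of $A_l$ lies in $A_k$ with probability $2^{l-k}$. Hence $\mathbb E|I_{kl}|\le C2^{l-k}lp$.

Also $I_{kl}\subset A_{l-1}\setminus J_{l-1}$. By (B.1) and the Cauchy–Schwarz inequality,

$$\sum_{i\text{ not regular}}|\phi_i(v_i)|\le M\sqrt{H(v)},\qquad M:=\sum_{k\ge1}\sum_{l=1}^k\big(768\cdot2^{1-l}z_k^{1+2\gamma}|I_{kl}|\big)^{1/2}.$$

Minkowski's inequality gives $(\mathbb EM^2)^{1/2}\le C\sqrt p\sum_kk^{3/2}\omega_k^{1/2}$, and this series converges. Since $M\sqrt H-\kappa H/4\le M^2/\kappa$, the lemma follows. ∎

## Appendix C. Proof of Theorem 3

Put $\hat v:=X(\hat\beta-\beta^*)=c^\circ\mathbf 1+\delta$. Limits below hold with probability one.

By the strong law and convexity, $n^{-1}\sum_i\rho(\varepsilon_i-c)\to R(c)$ and $n^{-1}\sum_ih(\varepsilon_i,t)\to\mu(t)$ locally uniformly. As the minimizers of $\mu$ form a bounded set, $\hat\theta_n\to\theta^*$. The constant shift $\max\{c^\circ,\hat\theta_n-\eta\}$ is feasible and tends to $c^\circ$, so

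$$\limsup_n\frac1n\sum_i\rho(\varepsilon_i-\hat v_i)\le R(c^\circ).\tag{C.1}$$

Since $\rho$ grows at least linearly,

$$|t|\le|e|+C\{1+\rho(e-t)\}\qquad(e,t\in\mathbb R).\tag{C.2}$$

Thus $H(\hat v)\le2\sum_i|\hat v_i|=O(n)$, and the empirical laws $\nu_n$ of the pairs $(\varepsilon_i,\hat v_i)$ are tight.

*Independence in the limit.* Let $f$ be bounded and Lipschitz on $\mathbb R^2$. Let $S(v)$ be $\sum_i\{f(\varepsilon_i,v_i)-f(\varepsilon_i,0)\}$ minus its expectation. By Hoeffding's lemma, Lemma B.1 applies to $S$ and to $-S$. Taking $y=2\log n$ and using the Borel–Cantelli lemma, we get $|S(\hat v)|\le\kappa H(\hat v)+o(n)$ for every rational $\kappa>0$. Hence $S(\hat v)=o(n)$.

Apply this, and the strong law for $f(\varepsilon_i,0)$, to a countable family of such $f$ that separates probability measures. It follows that every subsequential weak limit of $\nu_n$ is the law of a pair $(\varepsilon,T)$ with $T$ independent of $\varepsilon$. The bound on $n^{-1}\sum_i|\hat v_i|$ makes $T$ integrable. Fix such a subsequence.

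*Identification of $T$.* The quantile functions of the residuals converge almost everywhere, and by tightness they are uniformly bounded below on $(\alpha,1)$. Fatou's lemma gives $\mathrm{CVaR}_\alpha(\varepsilon-T)\le\eta$, so $\mathbb ET\ge\theta^*-\eta$ by (3). By Jensen's inequality, weak convergence and (C.1),

$$R(c^\circ)\le R(\mathbb ET)\le\mathbb ER(T)\le\liminf_n\int\rho(e-t)\,d\nu_n\le R(c^\circ).\tag{C.3}$$

Equality holds throughout, so $\mathbb ET=c^\circ$.

Suppose that $T$ is not constant. Equality in Jensen's inequality makes $R$ affine on a neighborhood of $c^\circ$. Uniqueness of $c^\circ$ then forces $c^\circ=\theta^*-\eta$. By (3), $\mathbb E\mu(T+t)=\theta^*$ for some $t$. So $T+t\in[q,q^+]$ almost surely, and $q^+>q$. This contradicts (A). Hence $T=c^\circ$.

*Convergence in mean.* By (C.1) and (C.3), the integrals of the nonnegative continuous function $\rho(e-t)$ converge to its integral under the limit law. It is therefore uniformly integrable along the subsequence. The same holds for $|e|$ by the strong law, and hence for $|t|$ by (C.2). Thus $\int|t-c^\circ|\,d\nu_n\to0$ along every weakly convergent subsequence, and so along the whole sequence.

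Finally, $|\Theta^{\rm out}-(\theta^*-c^\circ)|\le\{n(1-\alpha)\}^{-1}\sum_i|\delta_i|\to0$. ∎

## Appendix D. Proof of Theorem 5

Constants depend only on $\rho,F,\alpha,\eta$. Write $\langle t\rangle_K$ for $t$ truncated to $[-K,K]$. Optimality of $c^\circ$ gives $\lambda\ge0$, and $c^\circ=\theta^*-\eta$ if $\lambda>0$. Condition (B2) gives $F^{-1}(u)-q=O(|u-\alpha|)$ near $\alpha$, so $L<\infty$. Define

$$g_i(t):=\rho(\varepsilon_i-c^\circ)-\rho(\varepsilon_i-c^\circ-t)+\lambda t,\qquad G(v):=\sum_ig_i(v_i).$$

Each $g_i$ is concave, with $g_i(0)=0$ and $\mathbb Eg_i=-D$.

*Step 1: a uniform inequality.* We show that there are a constant $\kappa>0$ and a random variable $\Gamma$ with

$$G(v)\le\Gamma-\kappa H(v)\quad\text{for all }v\in V,\qquad\mathbb E\Gamma\le Cp.\tag{D.1}$$

If $\rho(t)=t^2$, then $g_i(t)=2(\varepsilon_i-\mathbb E\varepsilon)t-t^2$. With $P$ the orthogonal projection on $V$,

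$$G(v)\le2\|P(\boldsymbol\varepsilon-\mathbb E\boldsymbol\varepsilon)\|^2-\|v\|^2/2.$$

This proves (D.1), since $\chi(t)\le t^2$.

In the other case of (B1), we use $g_i'(t)=\psi(\varepsilon_i-c^\circ-t)+\lambda$, valid almost everywhere. Since $D$ is positive on both sides of zero, the nondecreasing function $\psi+\lambda$ takes both signs. Choose $a,K_0>0$ such that $\psi+\lambda\le-a$ on $(-\infty,-K_0]$ and $\psi+\lambda\ge a$ on $[K_0,\infty)$. Put

$$N_i:=|\varepsilon_i-c^\circ|+K_0,\qquad M_i:=a+|\psi(\varepsilon_i-c^\circ)+\lambda|.$$

Then, for almost every $t$,

$$\mathrm{sign}(t)\,g_i'(t)\le-a+M_i1\{|t|<N_i\}.$$

Fix $K\ge1$ with $\mathbb E[M_11\{N_1>K\}]\le a/2$, and let

$$\phi_i(t):=g_i(\langle t\rangle_K)+M_i\big[\min\{|t|,N_i\}-K\big]^+.$$

Integrating the derivative bound gives $g_i(t)\le\phi_i(t)-a[|t|-K]^+$. The choice of $K$ gives $\mathbb E\phi_i(t)\le-D(\langle t\rangle_K)+\frac a2[|t|-K]^+$. By (B2) and convexity, $D(t)\ge ct^2$ on $[-K,K]$ for some $c>0$. Hence, for some $\kappa>0$,

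$$g_i(t)\le\phi_i(t)-\mathbb E\phi_i(t)-2\kappa\chi(t)\qquad(t\in\mathbb R).$$

The function $\phi_i$ has Lipschitz constant at most $C(1+|\varepsilon_i|)^\gamma$. It is constant on each of the half-lines $\pm t\ge\max\{K,N_i\}$. So Lemma B.3 applies with $Z_i=1+|\varepsilon_i|$, and yields (D.1).

*Step 2: a feasible competitor.* Let $\hat c:=\hat\theta_n-\eta$ if $\lambda>0$, and $\hat c:=\max\{c^\circ,\hat\theta_n-\eta\}$ if $\lambda=0$. Adding $\hat c$ to the intercept of $\beta^*$ is feasible in (4), and $d:=\hat c-c^\circ$ satisfies $|d|\le|\hat\theta_n-\theta^*|$.

The function $\Theta_n$ has Lipschitz constant $\{n(1-\alpha)\}^{-1}$ in each coordinate. The Efron–Stein inequality therefore gives $\mathrm{Var}(\hat\theta_n)\le C/n$. Theorem 1 with $p=1$ bounds the bias by $\alpha L/n$. Thus $\mathbb Ed^2\le C/n$. We claim that

$$\mathbb E[-G(d\mathbf 1)]^+\le C.\tag{D.2}$$

For squared error, $-G(d\mathbf 1)=nd^2-2d\sum_i(\varepsilon_i-\mathbb E\varepsilon)$, and the Cauchy–Schwarz inequality suffices.

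Otherwise, apply Lemma B.3 to the functions $-g_i(\langle t\rangle_1)$ on the span of $\mathbf 1$. Since $D(t)\le Ct^2$ on $[-1,1]$, on the event $|d|\le1$ we get $-G(d\mathbf 1)\le Cnd^2+\Gamma'$, where $\Gamma'\ge0$ and $\mathbb E\Gamma'\le C$. On the event $|d|>1$ we use $|g_i(d)|\le C|d|(1+|\varepsilon_i|+|d|)$ to get

$$-G(d\mathbf 1)\le Cnd^2+C|d|\,\Big|\sum_i(|\varepsilon_i|-\mathbb E|\varepsilon|)\Big|.$$

The right side has bounded expectation, again by Cauchy–Schwarz. This proves (D.2).

*Step 3: the constraint.* With $\hat v=c^\circ\mathbf 1+\delta$, feasibility of $\hat\beta$ and (2) give

$$c^\circ+\bar\delta\ge\hat\theta_X-\eta.\tag{D.3}$$

Hence $\lambda(\bar\delta-d)\ge-\lambda(\hat\theta_n-\hat\theta_X)$, whether or not $\lambda=0$. Comparing the loss of $\hat\beta$ with that of the competitor gives $G(\delta)\ge G(d\mathbf 1)+n\lambda(\bar\delta-d)$. By (D.1),

$$\kappa H(\delta)\le\Gamma-G(d\mathbf 1)+n\lambda(\bar\theta_n-\hat\theta_X).$$

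Taking expectations and using (D.2) and Theorem 1, we find $\mathbb EH(\delta)\le Cp$. The second bound in (i) follows from Jensen's inequality for $\chi$, since $p\le n$.

*Step 4: tail risk.* By (1) and (B2), $\mu(q+t)-\theta^*\le C\chi(t)$ for all $t$. Taking $t=q-c^\circ$ in (3) gives

$$\theta^*\le\Theta^{\rm out}+c^\circ+\bar\delta\le\theta^*+CH(\delta)/n.\tag{D.4}$$

Next, the functions $\varphi_i(t):=h(\varepsilon_i,q+\langle t\rangle_1)-h(\varepsilon_i,q)$ satisfy Lemma B.3 with $Z_i=1$. Moreover,

$$\mathbb E\varphi_i(t)\le C\chi(t),\qquad h(\varepsilon_i,q+t)-h(\varepsilon_i,q)\le\varphi_i(t)+C\chi(t).$$

Taking $t=q-c^\circ$ in (2) therefore gives

$$\hat\theta_X\le\Theta^{\rm in}+c^\circ+\bar\delta\le\bar\theta_n+\{CH(\delta)+\Gamma''\}/n,\tag{D.5}$$

where $\Gamma''\ge0$ and $\mathbb E\Gamma''\le Cp$. Combining (D.4) and (D.5),

$$|\Delta_n|\le\bar\theta_n-\hat\theta_X+\{CH(\delta)+\Gamma''\}/n.$$

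Thus $\mathbb E|\Delta_n|\le Cp/n$. The remaining assertions follow from $\Theta^{\rm in}\le\eta$, from $\mathbb E\bar\theta_n=\theta^*$, and from the central limit theorem for $\bar\theta_n$. ∎

## Appendix E. Proofs of Proposition 7 and Corollary 8

*Proof of Proposition 7.* We use a bounded version of the Cramér–Rao argument. Let $\zeta_i:=\tanh\delta_i$, $S_i:=-f'(\varepsilon_i)/f(\varepsilon_i)$ and $N:=\mathbb E\|\zeta\|^2$.

For $u\in V$, replacing $\boldsymbol\varepsilon$ by $\boldsymbol\varepsilon+tu$ replaces $\delta$ by $\delta+tu$. Differentiate $\mathbb E[u'\zeta]$ at $t=0$, once through $\delta$ and once through the error density. The latter is justified because $\zeta$ is bounded and $f'$ is integrable. This gives

$$\sum_iu_i^2\,\mathbb E[1-\zeta_i^2]=\mathbb E[(u'\zeta)(u'S)].$$

Sum over an orthonormal basis of $V$. The projection $P$ has trace $p$ and diagonal entries at most one, and $\mathbb E\|PS\|^2=\mathcal Ip$. Hence

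$$p-N\le\mathbb E[\zeta'PS]\le\sqrt{N\mathcal Ip}\le\frac{p+\mathcal IN}2.$$

So $N\ge p/(\mathcal I+2)$. Since $\tanh^2t\le\min\{t^2,1\}$, the proposition follows. ∎

*Proof of Corollary 8.* The sets $\{x:|x'u|\ge a\}$ are unions of two half-spaces, and so form a class of VC dimension $O(p)$. For a class of VC dimension $k$, the expected maximal difference between empirical and true probabilities is $O(\sqrt{k/n})$ (Vershynin, 2018, Section 8.3). Combine this with the bounded differences inequality and the Borel–Cantelli lemma. With probability one, for all large $n$, every unit vector $u$ has $|x_i'u|\ge a$ for at least $bn/2$ indices. Then

$$\|\hat\beta-\beta^\circ\|\le\frac2{abn}\sum_i|\delta_i|.$$

Theorems 3 and 5, applied conditionally on the designs, give both claims about $\hat\beta$.

For the last claim put $u:=\hat\beta-\beta^\circ$, and let $\bar x$ be the average row. By (3), the bound $\mu(q+t)\le\theta^*+Ct^2$, and (D.3), the CVaR at a new $x$ is at most

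$$\theta^*+C\|u\|^2-c^\circ-(\mathbb Ex)'u\le\eta+(\theta^*-\hat\theta_X)+C\|u\|^2+\|\bar x-\mathbb Ex\|\,\|u\|.$$

Here $\mathbb E\|\bar x-\mathbb Ex\|^2=O(p/n)$, and $\theta^*-\hat\theta_X=O_p(n^{-1/2}+p/n)$ by Theorem 1. ∎

## References

Bartl, D., Eckstein, S., 2024. Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.

Chun, S.Y., Shapiro, A., Uryasev, S., 2012. Conditional value-at-risk and average value-at-risk: Estimation and asymptotics. *Operations Research* 60, 739–756.

Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A., 2015. Uniform sampling for matrix approximation. In: *Innovations in Theoretical Computer Science*.

d'Orsi, T., Novikov, G., Steurer, D., 2021. Consistent regression when oblivious outliers overwhelm. In: *International Conference on Machine Learning*. arXiv:2009.14774.

Dudley, R.M., 1967. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1, 290–330.

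Gutenbrunner, C., Jurečková, J., 1992. Regression rank scores and regression quantiles. *Annals of Statistics* 20, 305–330.

He, X., Tan, K.M., Zhou, W.-X., 2023. Robust estimation and inference for expected shortfall regression with many regressors. *Journal of the Royal Statistical Society B* 85. arXiv:2212.05565.

Huber, P.J., 1973. Robust regression: Asymptotics, conjectures and Monte Carlo. *Annals of Statistics* 1, 799–821.

Koltchinskii, V., Mendelson, S., 2015. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices* 2015, 12991–13008.

Lei, L., Bickel, P.J., El Karoui, N., 2018. Asymptotics for high dimensional regression M-estimates: Fixed design results. *Probability Theory and Related Fields* 172. arXiv:1612.06358.

Li, Y., Zhu, J., 2008. L1-norm quantile regression. *Journal of Computational and Graphical Statistics* 17, 163–185.

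Liang, T., Rakhlin, A., Sridharan, K., 2015. Learning with square loss: Localization through offset Rademacher complexity. In: *Conference on Learning Theory*.

Madrid Padilla, O.H., Chatterjee, S., 2022. Risk bounds for quantile trend filtering. *Biometrika* 109. arXiv:2007.07472.

Mammen, E., 1989. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Annals of Statistics* 17, 382–400.

Meyer, M., Woodroofe, M., 2000. On the degrees of freedom in shape-restricted regression. *Annals of Statistics* 28, 1083–1104.

Mulumudi, D.K., Manupriya, P., Aminian, G., Raj, A., 2026. On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053.

Nagaraja, H.N., 1982. Some nondegenerate limit laws for the selection differential. *Annals of Statistics* 10, 1306–1310.

Nikishin, E.M., 1970. Resonance theorems and superlinear operators. *Russian Mathematical Surveys* 25, 125–187.

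Oliveira, R.I., Thompson, P., 2023. Sample average approximation with heavier tails I: Non-asymptotic bounds with weak assumptions and stochastic constraints. *Mathematical Programming* 199. arXiv:1705.00822.

Portnoy, S., 1984. Asymptotic behavior of M-estimators of p regression parameters when p²/n is large. I. Consistency. *Annals of Statistics* 12, 1298–1309.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

Stein, C.M., 1981. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Trindade, A.A., Uryasev, S., Shapiro, A., Zrazhevsky, G., 2007. Financial prediction with constrained tail risk. *Journal of Banking and Finance* 31, 3524–3538.

Vershynin, R., 2018. *High-Dimensional Probability*. Cambridge University Press, Cambridge.
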